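# Decay bounds without spectral information for functions of diagonally dominant Hermitian matrices, with applications to Bernstein functions of graph Laplacians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounds for the off-diagonal decay in $f(A)$ usually involve an interval containing the spectrum of $A$, and they become void as this interval grows. We determine the decay that remains when nothing is known about the spectrum. We do so for Hermitian, diagonally dominant matrices with nonnegative diagonal, a class that contains all weighted graph Laplacians. Let $f$ be nonconstant, continuous on $[0,\infty]$ and Hölder continuous at both ends. The supremum of the exponents $\beta$ for which $|[f(A)]_{ij}|\le K d(i,j)^{-\beta}$ holds throughout the class is $\sin\theta$, where $\theta\le\pi/2$ is the angle of bounded holomorphy of $f$. A function that is continuous on $(0,\infty)$ attains the extreme exponent $\beta=1$ if and only if it is of Laplace transform type. This covers the exponential at all times, and it rests on a mean value inequality for the heat equation that holds for arbitrary edge weights. We also show that on every weighted graph, power laws pass from the resolvents to the exponential. For every Bernstein function, this gives a decay bound that depends on $A$ only through its largest off-diagonal entry.

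**Key words.** matrix functions, off-diagonal decay, diagonal dominance, graph Laplacian, Bernstein functions, heat kernel

## 1. Introduction

This paper is about the size of $[f(A)]_{ij}$ when the geodesic distance $d(i,j)$ in the graph of $A$ is large. We consider Hermitian matrices $A\in\mathbb C^{n\times n}$ with

$$A_{ii}\ge\sum_{j\ne i}|A_{ij}|\quad\text{for all } i,$$

and call them *dominant*. Laplacians of undirected weighted graphs are dominant, and so are the standard finite difference discretizations of $-\nabla\cdot\kappa\nabla$ with scalar $\kappa>0$. In both cases the entries may range over many orders of magnitude. We say that $f$ has *universal decay of order* $\beta>0$ if a single constant $K$ satisfies

$$|[f(A)]_{ij}|\le K\,d(i,j)^{-\beta},\qquad i\ne j, \tag{1.1}$$

for all dominant matrices of all sizes. Such a bound holds in particular for the whole family $f(tA)$, $t>0$.

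The classical estimates for the inverse [7], for analytic functions [4], and for Laplace–Stieltjes and Cauchy–Stieltjes functions [5] come from polynomial approximation on the spectral interval; see the survey [2]. Schweitzer [17] treated Bernstein functions of semidefinite matrices by inserting such estimates for $e^{-tA}$ into the Lévy–Khintchine representation. He obtained $|[A^\alpha]_{ij}|\lesssim\rho(A)^\alpha d(i,j)^{-2\alpha}$, where $\rho(A)$ is the spectral radius, which improved on [3]. He also observed that Laplacians show faster decay than this. For $t\ge d(i,j)^2/\rho(A)$, his argument has only the trivial bound $1$ for the entries of the exponential, and this range is our starting point.

Heat kernel estimates for graphs with unbounded weights [8, 10] use a metric adapted to the weights, together with on-diagonal or Sobolev assumptions. The closest weight-independent result known to us is $\sum_j\sup_t[e^{-tL}]_{ij}=O(\log n)$ for Laplacians $L$, which follows from Norris, Peres and Zhai [15, Proposition 1.5]. With the maximum principle it yields entries of size $O(\log n/d(i,j))$, a bound that still depends on $n$.

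We prove three results, all for functions on $[0,\infty)$ that are continuous on $(0,\infty)$.

1. If $f$ is nonconstant and Hölder continuous at $0$ and $\infty$, the supremum of its orders of universal decay is the sine of its angle of bounded holomorphy, capped at $\pi/2$ (Theorems 3.1 and 3.7). Sectors thus take the role that ellipses have in the classical theory.
2. The order $1$ is attained exactly by the functions of Laplace transform type (Theorem 3.7). In particular, $|[e^{-tA}]_{ij}|\le C/d(i,j)$ for all dominant $A$ and all $t>0$, with an absolute constant $C$.
3. On any weighted graph, a power law for the resolvents of the Laplacian implies the same power law for its exponential (Theorem 4.2). As a consequence, $|[f(A)]_{ij}|\le Cf(w/d^2)/d$ for every Bernstein function $f$ and every dominant $A$, where $d=d(i,j)$ and $w$ is the largest modulus of an off-diagonal entry (Theorem 4.4).

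Section 2 collects notation and known facts. Section 3 proves the first two results, and Section 4 treats Bernstein functions. Section 5 names the questions that remain open.

## 2. Basics

### 2.1. Classes of functions

Throughout, $f:[0,\infty)\to\mathbb C$ is continuous on $(0,\infty)$. Let $\Sigma_\theta=\{z\ne0:|\arg z|<\theta\}$. We write $\theta(f)$ for the supremum of all $\theta\le\pi/2$ such that $f$ extends from $(0,\infty)$ to a bounded holomorphic function on $\Sigma_\theta$. If there is no such sector, $\theta(f)=0$.

We call $f$ *regular* if, for some $\varepsilon>0$ and some number $f(\infty)$,

$$f(z)-f(0)=O(z^{\varepsilon})\quad(z\downarrow0),\qquad f(z)-f(\infty)=O(z^{-\varepsilon})\quad(z\to\infty).$$

A *Bernstein function* has the Lévy–Khintchine representation [16]

$$f(z)=f(0)+cz+\int_0^\infty(1-e^{-tz})\,d\mu(t), \tag{2.1}$$

where $f(0),c\ge0$ and $\mu$ is a positive measure with $\int\min\{1,t\}\,d\mu(t)<\infty$.

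Following Stein [18], we say that $f$ is of *Laplace transform type* if

$$f(z)=f(0)+z\int_0^\infty e^{-tz}m(t)\,dt\quad(z>0),\qquad m\in L^\infty(0,\infty). \tag{2.2}$$

Bounded Bernstein functions are of this type, with $m(t)=\mu((t,\infty))$. So is $e^{-tg(z)}$ for every Bernstein function $g$ and $t>0$, with $\|m\|_\infty\le1$. This includes $e^{-tz}$ and the propagator $e^{-tz^\alpha}$ of fractional diffusion. Imaginary powers are further examples. The function $ze^{-z}$ is not of this type, because $m$ would have to be a point mass.

### 2.2. Laplacians and random walks

The Laplacian with symmetric weights $w_{ab}\ge0$ acts by $[Lv]_a=\sum_bw_{ab}(v_a-v_b)$. Entries of a matrix function between different components vanish, so all graphs are assumed connected. We write

$$p_t(a,b)=[e^{-tL}]_{ab},\qquad R_T=(I+TL)^{-1}=\frac1T\int_0^\infty e^{-s/T}e^{-sL}\,ds .$$

These matrices are symmetric and stochastic.

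Let $X_s$ be the right-continuous random walk that jumps from $a$ to $b$ at rate $w_{ab}$, and let $\mathcal F_s$ be its history. Then $\mathbb P_a(X_s=b)=p_s(a,b)$. Since $L$ is symmetric, time reversal maps the walks from $x$ to $y$ of a given duration to those from $y$ to $x$, and it preserves their measure.

**Lemma 2.1.** *For every Laplacian and $T>0$, we have $[R_T]_{ij}\le1/(d(i,j)+1)$.*

*Proof.* The vector $u=R_Te_i$ is positive and has sum $1$. For $a\ne i$ we have $[Lu]_a=-u_a/T<0$, so some neighbor of $a$ has a larger value. Following such neighbors from $j$, we must end at $i$. On the way we meet at least $d(i,j)+1$ nodes with value at least $u_j$. ∎

### 2.3. Dominant matrices

To a dominant matrix $A$ we associate the Laplacian $L$ with weights $w_{ab}=|A_{ab}|$, $a\ne b$. For small $\varepsilon>0$ we have $|I-\varepsilon A|\le I-\varepsilon L$ entrywise. Hence

$$|e^{-tA}|\le e^{-tL},\qquad |(I+TA)^{-1}|\le R_T\qquad\text{entrywise.} \tag{2.3}$$

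In particular, $e^{-tA}$ is a self-adjoint semigroup that is contractive on $\ell^\infty$. The next result on such semigroups is due to Liskevich and Perelmuter [13] in the positive case and to Kriegler [11] in general. An elementary proof is given in [9].

**Theorem 2.2.** *Let $A$ be dominant, $1<p<\infty$, $p\ne2$, and $\omega=\arcsin|1-2/p|$. Then $\|e^{-\tau A}\|_p\le1$ for $|\arg\tau|\le\pi/2-\omega$. Consequently, $\|(\lambda I-A)^{-1}\|_p\le1/\operatorname{dist}(\lambda,\Sigma_\omega)$ for $\lambda\notin\overline{\Sigma_\omega}$.*

## 3. Universal decay in functions of dominant matrices

Section 3.1 determines the order of decay. Its method loses an arbitrarily small amount in the exponent. Sections 3.2 and 3.3 treat the extreme order $1$ by a different argument that has no loss.

### 3.1. The order of decay

**Theorem 3.1.** *Let $f$ be continuous on $(0,\infty)$ and let $0<\beta\le1$.*

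*(i) If $f$ is regular and $\beta<\sin\theta(f)$, then $f$ has universal decay of order $\beta$.*

*(ii) If (1.1) holds for all real tridiagonal dominant matrices, then $\beta\le\sin\theta(f)$.*

For (i) we estimate resolvents at complex points. We separate short and long jumps, as is done for heat kernels of jump processes in [1].

**Lemma 3.2.** *Let $0<\phi<\pi/2$ and $0<\beta<\sin\phi$. For dominant $A$, $|\arg\lambda|=\phi$ and $i\ne j$,*

$$|[(\lambda I-A)^{-1}]_{ij}|\le C_{\beta,\phi}\,|\lambda|^{-1}d(i,j)^{-\beta}.$$

*Proof.* Choose $\omega\in(0,\phi)$ with $\beta<\sin\omega$. Define $p\in(1,2)$ by $2/p-1=\sin\omega$, and let $p'$ be its conjugate exponent. By scaling $A$ and $\lambda$ together we may fix $|\lambda|$. We take it so small that $\xi=\lambda/(1+\lambda)$ satisfies $|\arg\xi|>\omega$. All constants below depend only on $\beta$ and $\phi$.

Put $B=I-(I+A)^{-1}$. Then

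$$(\xi I-B)^{-1}=(1+\lambda)^2(\lambda I-A)^{-1}-(1+\lambda)I,$$

so it suffices to bound the off-diagonal entries of $(\xi I-B)^{-1}$.

For $r\ge1$ write $B=B_0+E$, where $E$ consists of the entries at distance greater than $r$ in the graph of $A$. By (2.3), the absolute row sums of $(I+A)^{-1}$ are at most $1$. Hence $B$ and $B_0$ are dominant, their spectra lie in $[0,2]$, and $\|E\|_2\le1$. By Lemma 2.1, all entries of $E$ have modulus at most $1/r$. The Riesz–Thorin theorem gives $\|E\|_{p\to p'}\le r^{-\sin\omega}$. Now

$$(\xi I-B)^{-1}=(\xi I-B_0)^{-1}+(\xi I-B_0)^{-1}E\,(\xi I-B)^{-1}.$$

By Theorem 2.2 for $p$ and $p'$, the entries of the last term are at most $Cr^{-\sin\omega}$.

Polynomials of degree $k$ approximate $1/(\xi-z)$ on $[0,2]$ with error $Ce^{-ck}$. If $kr<d=d(i,j)$, such a polynomial in $B_0$ vanishes at $(i,j)$. The $(i,j)$ entry of the first term is therefore at most $Ce^{-cd/r}$. The choice $r=d^{\beta/\sin\omega}$ finishes the proof. ∎

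For (ii) we replace each index of a tridiagonal matrix by a long path with very large weights.

**Lemma 3.3.** *Suppose that (1.1) holds for all real tridiagonal dominant matrices. Let $J$ be real, symmetric and tridiagonal with $J_{k,k+1}<0$. Let $n_k$ be positive integers such that $\psi_k=\sqrt{n_k}$ satisfies $J\psi\ge0$. Then*

$$|[f(J)]_{kl}|\le K\psi_k\psi_l\,(n_{k+1}+\dots+n_l)^{-\beta},\qquad k<l.$$

*If $J\psi=0$, then (1.1) is needed only for Laplacians of weighted paths.*

*Proof.* The path with two nodes gives $|f(z)-f(0)|\le2K$, so $f$ is bounded.

Take disjoint paths $V_k$ with $n_k$ nodes and unit weights, and let $L_1$ be their joint Laplacian. Link the last node of $V_k$ to the first node of $V_{k+1}$ with weight $-J_{k,k+1}\psi_k\psi_{k+1}$. Let $A_0$ be the Laplacian of these links plus the diagonal matrix that equals $[J\psi]_k/\psi_k$ on $V_k$. For $\Lambda>0$, the matrix $A_\Lambda=A_0+\Lambda L_1$ is tridiagonal and dominant. It is a Laplacian if $J\psi=0$.

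Let $Q$ have the columns $\mathbf 1_{V_k}/\psi_k$, which form an orthonormal basis of $\ker L_1$. A direct computation gives $Q^TA_0Q=J$. Block inversion then shows

$$(I+A_\Lambda)^{-1}\to Q(I+J)^{-1}Q^T\qquad(\Lambda\to\infty).$$

Thus each eigenvalue of $A_\Lambda$ tends to an eigenvalue of $J$ or to infinity. The spectral projectors converge, and the projector for the diverging eigenvalues tends to $I-QQ^T$.

If $J$ is singular, it has a positive null vector by the Perron–Frobenius theorem, which forces $J\psi=0$. In that case $0$ is a simple eigenvalue of every $A_\Lambda$, so continuity of $f$ at $0$ is not needed. We conclude that $f(A_\Lambda)Q\to Qf(J)$.

For the last node $y$ of $V_l$, this says

$$\sum_{x\in V_k}[f(A_\Lambda)]_{yx}\to\frac{\psi_k}{\psi_l}[f(J)]_{kl}.$$

The sum has $\psi_k^2$ terms, each at distance at least $n_{k+1}+\dots+n_l$. Apply (1.1) to each term. ∎

*Proof of Theorem 3.1.* (i) Choose $\phi<\theta<\theta(f)$ with $\beta<\sin\phi$, and put

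$$g(z)=f(z)-f(\infty)-\frac{f(0)-f(\infty)}{1+z}.$$

This function is bounded on $\Sigma_\theta$. On the positive axis it decays like a power at $0$ and at $\infty$. Apply the two-constants theorem on the regions $s/2<|z|<2s$, $0<\pm\arg z<\theta$. It shows that $g$ also decays like a power at both ends of $\overline{\Sigma_\phi}$. Therefore

$$g(A)=\frac1{2\pi\mathrm i}\int_{\partial\Sigma_\phi}g(\lambda)(\lambda I-A)^{-1}d\lambda,\qquad\int_{\partial\Sigma_\phi}|g(\lambda)|\frac{|d\lambda|}{|\lambda|}<\infty .$$

Lemma 3.2 bounds the entries of $g(A)$. Lemma 2.1 and (2.3) bound those of $(I+A)^{-1}$.

(ii) Fix $0<\ell'<\ell$, and choose $\kappa\ge1$ with $(1+1/\kappa)\cosh\ell'\le\cosh\ell$. For $s>0$ and integers $M>q\ge1$, let

$$J=s\operatorname{tridiag}(-1,2\cosh\ell,-1),$$

indexed by $|k|\le M$. The sequence $\chi_k=1+e^{\ell'(q-|k|)}$ satisfies $\chi_{k-1}+\chi_{k+1}\le2\chi_k\cosh\ell'$. The integers $\psi_k=\lceil\kappa\chi_k\rceil$ lie between $\kappa\chi_k$ and $(\kappa+1)\chi_k$, so $J\psi\ge0$. Since $n_0=\psi_0^2\ge e^{2\ell'q}$, Lemma 3.3 gives

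$$|[f(J)]_{-q,l}|\le4K(\kappa+1)^2e^{-2\beta\ell'q},\qquad l\in\{q,q+1\}.$$

As $M\to\infty$, this entry tends to the Fourier coefficient of order $l+q$ of $\varphi\mapsto f(2s(\cosh\ell-\cos\varphi))$. This is clear for polynomials and follows for $f$ by uniform approximation. The coefficient of order $k$ is thus $O(e^{-\beta\ell'|k|})$, uniformly in $s$, for every $\ell'<\ell$.

Let $\mathcal E$ be the open ellipse with center $\cosh\ell$ and semiaxes $\cosh\beta\ell$ and $\sinh\beta\ell$. The Chebyshev series of $f$ on the focal segment of $2s\mathcal E$ converges in $2s\mathcal E$. Its sum is bounded on smaller confocal ellipses, uniformly in $s$.

The focal segments cover $(0,\infty)$, so $f$ is real analytic there. A nonempty intersection of two of the ellipses is convex and meets the positive axis, so the extensions agree. The union of the ellipses is the sector bounded by the tangents from $0$ to $\mathcal E$. The sine of its half-angle is $\sinh\beta\ell/\sinh\ell$, which tends to $\beta$ as $\ell\to0$. ∎

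**Example 3.4.** The supremum of the orders of universal decay is

- $\operatorname{Re}\tau/|\tau|$ for $e^{-\tau z}$ with nonreal $\tau$ and $\operatorname{Re}\tau>0$,
- $1/\sqrt2$ for $e^{-z^2}$,
- $\sin(\pi/k)$ for $1/(1+z^k)$ with $k\ge3$,
- $\pi/\sqrt{\nu^2+\pi^2}$ for the Fermi–Dirac function $1/(1+e^{z-\nu})$ with $\nu>0$. ⋄

### 3.2. A mean value inequality for arbitrary weights

A walk that stays in a fixed set of $N$ nodes cannot travel farther than $N$. The next lemma shows that little is gained by letting the set move, however its motion is timed.

**Lemma 3.5.** *Let $N\ge1$ be an integer, and suppose that some node has distance $32N$ from $x$. Let $\zeta$ be the first time at which the walk reaches this distance from $x$. Let $U_s$, $s\ge0$, be sets of at most $N$ nodes, such that $\{s:a\in U_s\}$ is a Borel set for each $a$. Then the escape event*

$$\mathcal X=\{X_s\notin U_s\text{ for some }s<\zeta\}$$

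*satisfies $\mathbb P_x(\mathcal X)\ge1/384$.*

*Proof.* Put $\ell=16N$ and $D=\{a:d(x,a)<2\ell\}$. The principal submatrix $L_D$ is positive definite, and

$$q_t(a,b):=[e^{-tL_D}]_{ab}=\mathbb P_a(X_t=b,\ t<\zeta).$$

The function $q_t(a,a)$ decreases strictly from $1$ to $0$. Define $T_a$ by $q_{T_a}(a,a)=1/\ell$. Call $a$ *slow* if $\mathbb P_a(\zeta>T_a)\ge1/2$, and *fast* otherwise.

*Slow nodes.* Suppose that the walk is at a slow node $a$ at time $s$. By the Cauchy–Schwarz inequality and symmetry,

$$\sum_{b\in U_{s+T_a}\cap D}q_{T_a}(a,b)\le\sqrt{Nq_{2T_a}(a,a)}\le\tfrac14 .$$

So the walk escapes with probability at least $1/4$.

*Fast nodes.* Let $a$ be fast with $d(x,a)<\ell$, and put

$$G(s,a)=\mathbb P_a(\zeta\le T_a\text{ and }X_\sigma\notin U_{s+\sigma}\text{ for some }\sigma<\zeta).$$

Fix a trajectory from $a$ with $\zeta\le T_a$. It visits $\ell$ distinct nodes $b_1,\dots,b_\ell$ at times $\sigma_1,\dots,\sigma_\ell<\zeta$. The fraction of delays $\delta\in[0,T_a]$ for which $b_k\in U_{s+\delta+\sigma_k}$ for all $k$ is at most

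$$\frac1{\ell T_a}\sum_k\int_0^{T_a}\mathbf 1\{b_k\in U_{s+\delta+\sigma_k}\}\,d\delta\le\frac1{\ell T_a}\int_s^{s+2T_a}|U_u|\,du\le\frac18 .$$

Such trajectories have probability at least $1/2$. Hence

$$\frac1{T_a}\int_0^{T_a}G(s+\delta,a)\,d\delta\ge\frac14\qquad\text{for all }s\ge0. \tag{3.1}$$

*The walk produces its own delays.* Start the walk at $x$. For $0\le k<\ell$, let $\tau_k$ be its first time at distance $k$, and put $a_k=X_{\tau_k}$ and $T_k=T_{a_k}$. If some $a_k$ is slow with probability at least $1/2$, then stopping at the first such node gives $\mathbb P_x(\mathcal X)\ge1/8$. We may therefore assume that each $a_k$ is fast with probability at least $1/2$.

We weight the returns to $a_k$ by

$$\omega_k(s)=\frac{\mathbf 1\{\tau_k\le s\le\tau_k+T_k,\ s<\zeta,\ X_s=a_k\}}{\ell\,T_k\,q_{s-\tau_k}(a_k,a_k)},$$

where $\omega_k(s)=0$ if the indicator vanishes. Then $\omega_k(s)$ is $\mathcal F_s$-measurable and at most $1/T_k$. At any time, at most one of the $\omega_k$ is nonzero. The strong Markov property gives

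$$\mathbb E_x\Big[\int\omega_k(s)\,ds\ \Big|\ \mathcal F_{\tau_k}\Big]=\frac1\ell . \tag{3.2}$$

Set

$$Z=\sum_k\int\omega_k(s)\,\mathbf 1\{\zeta\le s+T_k\}\,ds .$$

Restarting the walk at time $\tau_k+\delta$ and using (3.1), we obtain

$$\mathbb E_x[Z\mathbf 1_{\mathcal X}]\ge\sum_k\mathbb E_x\Big[\frac1{\ell T_k}\int_0^{T_k}G(\tau_k+\delta,a_k)\,d\delta\Big]\ge\frac18 .$$

For the second moment, fix $s<\zeta$ and let $Z_s$ be the part of $Z$ that comes from times $s'>s$. If an index $k$ with $\tau_k\le s$ contributes at time $s'$, then $s'-s\le T_k$ and $\zeta-s'\le T_k$. Hence $\omega_k(s')\le2/(\zeta-s)$, and all these indices together contribute at most $2$ to $Z_s$. By (3.2), the indices with $\tau_k>s$ contribute at most $1$ in conditional expectation given $\mathcal F_s$. Therefore

$$\mathbb E_x[Z^2]\le2\,\mathbb E_x\int\sum_k\omega_k(s)\,Z_s\,ds\le6 .$$

The Cauchy–Schwarz inequality now gives $\mathbb P_x(\mathcal X)\ge(1/8)^2/6=1/384$. ∎

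We pass from this lemma to a mean value inequality by the growth iteration of Landis [12].

**Theorem 3.6.** *Let $L$ be any weighted graph Laplacian, and suppose that some node has distance $r\ge1$ from $x$. Let $v:(-\infty,t]\to[0,\infty)^n$ be locally Lipschitz. Assume that $v_a'\le-[Lv]_a$ almost everywhere, at all nodes $a$ with $d(x,a)<r$. Then*

$$v_x(t)\le\frac{C_0}{r}\,\sup_{s\le t}\sum_{d(x,a)\le r}v_a(s),\qquad C_0=5\cdot10^4 .$$

*Proof.* Normalize the supremum to $1$, and put $c=1/384$. Suppose that $v_a(s_0)=h>0$ and $d(x,a)+64/h\le r$. Let $N=\lfloor2/h\rfloor$. Then some node has distance $32N$ from $a$, and the sets

$$U_s=\{b:d(x,b)\le r,\ v_b(s_0-s)>h/2\}$$

have at most $N$ elements.

Start the walk at $a$. Stop it when it leaves $U_s$ or reaches distance $32N$ from $a$. By Dynkin's formula, $v_{X_s}(s_0-s)$ is a bounded submartingale up to that time. Let $M\ge h$ be the supremum of $v_b(s)$ over $s\le s_0$ and $d(a,b)\le32N$. Optional stopping and Lemma 3.5 give

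$$h\le(1-c)M+ch/2,$$

so $M>(1+c/2)h$. Thus $v$ takes a value of at least $(1+c/2)h$ within distance $64/h$ of $a$, at a time no later than $s_0$.

Iterate this step, starting from $h=v_x(t)$. The distances add up to at most

$$\frac{64}{h}\sum_{k\ge0}(1+c/2)^{-k}<\frac{C_0}{h}.$$

If $C_0/h\le r$, the iteration never stops and produces values greater than $1$ within distance $r$ of $x$. This is impossible. ∎

### 3.3. The functions with decay of order one

**Theorem 3.7.** *Let $f$ be continuous on $(0,\infty)$.*

*(i) If $f$ is of Laplace transform type (2.2), then for all dominant $A$, all $i\ne j$ and all integers $r\ge1$,*

$$|[f(A)]_{ij}|\le\frac{4C_0\|m\|_\infty}{d(i,j)},\qquad\sum_{k:\,d(i,k)\ge r}|[f(A)]_{ik}|^2\le\frac{2C_0\|m\|_\infty^2}{r}.$$

*(ii) Suppose that (1.1) holds with $\beta\ge1$ for all Laplacians of weighted paths. Then $f$ is of Laplace transform type with $\|m\|_\infty\le K$. If $\beta>1$, then $f$ is constant.*

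*Proof.* (i) Assume $\|m\|_\infty=1$. For $s\le0$ define

$$F(s)=\int_{-\infty}^sAe^{-(s-\sigma)A}\,m(-\sigma)\,d\sigma .$$

Then $F(0)=f(A)-f(0)I$, and $\|F(s)\|_2\le1$ by the spectral theorem. Moreover, $F'=-AF+m(-s)A$ almost everywhere.

For a vector $g$, put $u=Fg$ and $v_a=|u_a|^2$. At every node $a$ with $[Ag]_a=0$, dominance gives

$$v_a'\le-2A_{aa}|u_a|^2+2\sum_{b\ne a}w_{ab}|u_a||u_b|\le-[Lv]_a . \tag{3.3}$$

First let $r\ge2$, and let $g$ be a unit vector supported at distance at least $r$ from $i$. Then (3.3) holds at all nodes at distance less than $r-1$ from $i$. Theorem 3.6 gives $|[F(s)g]_i|^2\le C_0/(r-1)$. Taking the supremum over $g$, we obtain

$$\sum_{k:\,d(i,k)\ge r}|F(s)_{ik}|^2\le\frac{2C_0}r\qquad\text{for all }s\le0. \tag{3.4}$$

For $r=1$ this is trivial, so the second assertion is proved. Replacing $m$ by $\overline m$ replaces $F$ by $F^H$, so (3.4) also holds for columns.

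Now let $d=d(i,j)\ge2$, $r=\lfloor d/2\rfloor$ and $g=e_j$. Then (3.3) holds at all nodes at distance less than $r$ from $i$. All nodes within distance $r$ of $i$ have distance at least $d/2$ from $j$. By the column version of (3.4), the sum of $v$ over these nodes is at most $4C_0/d$ at all times. A second application of Theorem 3.6 yields

$$|F(0)_{ij}|^2\le\frac{C_0}r\cdot\frac{4C_0}d\le\frac{12C_0^2}{d^2}.$$

The case $d=1$ follows from $\|F(0)\|_2\le1$.

(ii) Fix distinct $z_1,\dots,z_q>0$ and an integer $N\ge1$, and put $z_0=z_{q+1}=0$. Define $J$ on the indices $0,\dots,q$ by

$$J_{kk}=z_{k+1}+z_k/N,\qquad J_{k,k+1}=-z_{k+1}/\sqrt N .$$

With $n_k=N^k$ we have $J\psi=0$. Let $0=\lambda_0<\dots<\lambda_q$ be the eigenvalues of $J$, and interpolate $f$ at these points. Only the leading term of the interpolating polynomial reaches the corner entry, so

$$[f(J)]_{0q}=(-1)^qN^{-q/2}z_1\cdots z_q\,f[\lambda_0,\dots,\lambda_q],$$

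where $f[\cdots]$ is a divided difference. Lemma 3.3 gives

$$z_1\cdots z_q\,|f[0,\lambda_1,\dots,\lambda_q]|\le KN^{q(1-\beta)}.$$

As $N\to\infty$, the positive eigenvalues tend to the numbers $z_k$. If $\beta>1$, the case $q=1$ shows that $f$ is constant. In general, the function $g(z)=(f(z)-f(0))/z$ satisfies

$$z_1\cdots z_q\,|g[z_1,\dots,z_q]|\le K .$$

The divided difference of $1/z$ at these points is $(-1)^{q-1}/(z_1\cdots z_q)$. For every $\kappa$ with $|\kappa|=1$, the divided differences of order $k$ of $K/z-\operatorname{Re}(\kappa g(z))$ therefore have the sign $(-1)^k$, for all $k\ge0$. By Bernstein's theorem [19, Chapter IV], such a function is the Laplace transform of a positive measure $\nu_\kappa$.

Uniqueness of Laplace transforms gives $\nu_\kappa+\nu_{-\kappa}=2K\,dt$. Hence $\operatorname{Re}(\kappa g)$ is the Laplace transform of a function bounded by $K$. Taking $\kappa=1$ and $\kappa=-\mathrm i$ gives (2.2). Letting $\kappa$ run through a countable dense set gives $|m|\le K$ almost everywhere. ∎

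**Remark 3.8.** Choosing $m$ unimodular with suitable phases in (i) gives

$$\int_0^\infty\Big|\frac{d}{dt}[e^{-tA}]_{ij}\Big|\,dt\le\frac{4C_0}{d(i,j)} .$$

By (ii) applied to $ze^{-z}$, there is no universal bound of order $1$ for $t\frac{d}{dt}[e^{-tA}]_{ij}$ at a single time. ⋄

**Remark 3.9.** Both assumptions on $A$ are needed, already for the exponential.

Let $L$ be a path Laplacian and $D=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon,1)$. The matrix $A=D^{-1}LD^{-1}$ is tridiagonal and positive semidefinite. As $t\to\infty$, the entry $[e^{-tA}]_{1n}$ tends to $1/(2+(n-2)\varepsilon^2)$, which can be close to $1/2$ for any $n$.

The Laplacian of the directed cycle on $2d$ nodes is diagonally dominant but not Hermitian. At time $d$, its exponential has antipodal entries of size at least $e^{-d}d^d/d!\sim(2\pi d)^{-1/2}$. ⋄

## 4. Application to Bernstein functions of graph Laplacians

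An unbounded function cannot satisfy (1.1), so a bound for general Bernstein functions must involve some scale of $A$. We show that the largest off-diagonal entry is enough. By (2.1), this requires a bound for the exponential at each single time. We derive it from bounds for resolvents, which control only averages over time.

### 4.1. From resolvents to the exponential

The first step uses the energy of truncations, a device familiar from parabolic equations with measure data [6].

**Lemma 4.1.** *Let $T,\delta,\varepsilon>0$, and let $Y$ be a set of nodes with $[R_T]_{ab}\le\delta$ for all $b\in Y$. Then*

$$\frac1T\int_0^T\sum_{b\in Y}(p_s(a,b)-\varepsilon)_+\,ds\le\frac{2e\delta}\varepsilon .$$

*Proof.* The left side is at most $1$, so we may assume $\varepsilon\ge2e\delta$. Fix $h\ge\varepsilon$. Put $u_s=e^{-sL}e_a$ and $g_s=\min\{u_s,h\}$, and let $\Psi(y)=\int_0^y\min\{y',h\}\,dy'$. Comparing edge by edge gives

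$$g_s^TLg_s\le g_s^TLu_s=-\frac d{ds}\sum_b\Psi(u_s(b)).$$

Hence $\int_0^\infty g_s^TLg_s\,ds\le\Psi(1)\le h$.

Let $\sigma=2eT\delta/h$, which is at most $T$. For $s\le T$ we have, entrywise,

$$R_\sigma g_s\le R_\sigma u_s=\frac1\sigma\int_s^\infty e^{-(\tau-s)/\sigma}u_\tau\,d\tau\le\frac{eT}\sigma R_Te_a .$$

On $Y$ the right side is at most $h/2$. Thus $g_s-R_\sigma g_s\ge h/2$ at every $b\in Y$ with $u_s(b)>h$. The spectral theorem gives $\|g_s-R_\sigma g_s\|_2^2\le\frac\sigma4g_s^TLg_s$. Therefore

$$\frac1T\int_0^T\#\{b\in Y:u_s(b)>h\}\,ds\le\frac{\sigma}{Th}=\frac{2e\delta}{h^2}.$$

Integrating over $h\in(\varepsilon,\infty)$ proves the lemma. ∎

**Theorem 4.2.** *Let $L$ be a weighted graph Laplacian, and let $t,\beta,K>0$. Suppose that $[R_T]_{ab}\le Kd(a,b)^{-\beta}$ for all $a\ne b$ and all $0<T\le t$. Then*

$$[e^{-tL}]_{xy}\le C_\beta K\,d(x,y)^{-\beta}\qquad\text{for all }x\ne y,$$

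*where $C_\beta$ depends only on $\beta$.*

*Proof.* Let $M(r)$ be the maximum of $p_s(a,b)$ over $s\le t$ and $d(a,b)\ge r$. Let $H$ be the maximum of $d(a,b)^\beta p_s(a,b)$ over $s\le t$ and $a\ne b$. Fix $x\ne y$ and $0<\tau\le t$, and put $d=d(x,y)$.

*Step 1: a bound without decay.* Average the identity $p_\tau(x,y)=\sum_ap_s(x,a)p_{\tau-s}(a,y)$ over $s\in[0,\tau]$. The terms $a=x$ and $a=y$ each contribute at most $e[R_\tau]_{xy}\le eK$. In the other terms use

$$p_s(x,a)\le4eK+(p_s(x,a)-4eK)_+ .$$

By Lemma 4.1, they contribute at most $4eK+M(1)/2$. Maximizing over $x,y,\tau$ gives $M(1)\le12eK$.

*Step 2: spreading times.* Let $\eta=4^{-\beta}/244$, and assume from now on that $d\ge\eta^{-2}$. Put

$$r=\eta^2d\ge1,\qquad\varepsilon=4eKr^{-\beta}/\eta .$$

For each node $a$, let $T_a$ be the first $s\in[0,t]$ with $\sum_b(p_s(a,b)-\varepsilon)_+\le\eta$. If there is none, let $T_a=t$.

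Suppose that $0<T\le T_b$. The sum that defines $T_b$ exceeds $\eta$ on $[0,T)$. By Lemma 4.1, the nodes at distance at least $r$ from $b$ contribute at most $\eta/2$ to its average. Hence

$$\int_0^T\mathbb P_b\big(d(b,X_s)<r\big)\,ds\ge\frac{\eta T}2 . \tag{4.1}$$

*Step 3: walks that meet a node with a larger spreading time.* Let $S_k$ be the set of nodes at distance $k$ from $x$. Let $I_1$ and $I_2$ be the sets of integers in $[d/4,d/2)$ and in $(d/2,3d/4]$. Each has at least $d/5$ elements. Write $M=M(d/4)$.

Fix $k\in I_1$, $a\in S_k$ and $\tau'\le t$. For $l\in I_2$, let $\sigma_l$ be the hitting time of $\{b\in S_l:T_b\ge T_a\}$. We claim that

$$\frac1{|I_2|}\sum_{l\in I_2}\mathbb P_a(\sigma_l\le\tau',\ X_{\tau'}=y)\le\varepsilon+61\eta M . \tag{4.2}$$

Consider first the case $\sigma_l\le T_a$, which requires $T_a>0$. By (4.1) and the strong Markov property,

$$\frac{\eta T_a}2\sum_l\mathbb P_a(\sigma_l\le T_a)\le\int_0^{2T_a}\sum_l\mathbb P_a\big(|d(x,X_s)-l|<r\big)\,ds\le6rT_a .$$

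So the average of $\mathbb P_a(\sigma_l\le T_a)$ over $l\in I_2$ is at most $60\eta$. All nodes of $S_l$ have distance at least $d/4$ from $y$. This case therefore contributes at most $60\eta M$ to (4.2).

In the remaining case, $T_a<\sigma_l\le\tau'$, we have $T_a<t$. Let $\psi(b)$ be the probability that a walk from $b$ of duration $\tau'-T_a$ visits $S_l$ and ends at $y$. Then $\psi\le M$ and $\sum_b\psi(b)\le1$. By the definition of $T_a$, this case contributes at most

$$\sum_bp_{T_a}(a,b)\psi(b)\le\varepsilon+\eta M .$$

This proves (4.2).

*Step 4: time reversal.* Let $(k,l)\in I_1\times I_2$. On a walk from $x$ to $y$ of duration $\tau$, let $a$ be the first node visited in $S_k$ and $b$ the last node visited in $S_l$.

If $T_a\le T_b$, we restart the walk at its first visit to $S_k$ and apply (4.2). On average over $(k,l)$, these walks have measure at most $\varepsilon+61\eta M$.

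If $T_b<T_a$, we reverse the walk. Then $b$ is its first node in $S_l$, and it visits $a$ afterwards. Step 3 applies with $I_1$ and $I_2$ interchanged and with endpoint $x$, because $S_k$ has distance at least $d/4$ from $x$. It gives the same bound. Altogether,

$$p_\tau(x,y)\le2\varepsilon+122\eta M(d/4).$$

Since $M(d/4)\le H(d/4)^{-\beta}$, we obtain

$$d^\beta p_\tau(x,y)\le8eK\eta^{-1-2\beta}+H/2 .$$

By Step 1, this also holds for $d<\eta^{-2}$. Maximizing gives $H\le16eK\eta^{-1-2\beta}$. ∎

### 4.2. A bound for all Bernstein functions and its sharpness

We need a second resolvent estimate. Its proof applies the cutset argument of Nash-Williams [14] to transformed weights.

**Lemma 4.3.** *If all weights are at most $w$, then $[R_T]_{xy}\le4wT/d(x,y)^3$ for $x\ne y$.*

*Proof.* Put $d=d(x,y)$, $g=[R_T]_{xy}$, $u=R_Te_x$ and $v=R_Te_y$. Let $\sigma=u+v$ and $h_a=v_a/\sigma_a\in[0,1]$. Define

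$$\Phi_{ab}=Tw_{ab}(u_av_b-u_bv_a)=Tw_{ab}\sigma_a\sigma_b(h_b-h_a).$$

The equations for $u$ and $v$ give $\sum_b\Phi_{ab}=g(\delta_{ax}-\delta_{ay})$. Summation by parts over the edges yields

$$\sum_{\{a,b\}}\Phi_{ab}(h_b-h_a)=g(h_y-h_x)\le g,$$

and all terms are nonnegative.

Let $S_k$ be the set of nodes at distance $k$ from $x$. Let $E_k$ be the part of the last sum that comes from edges between $S_k$ and $S_{k+1}$, and let $M_k=\sum_{a\in S_k}\sigma_a$. For $0\le k<d$, the values $\Phi_{ab}$ with $a\in S_k$ and $b\in S_{k+1}$ add up to $g$. The Cauchy–Schwarz inequality gives

$$g^2\le TwM_kM_{k+1}E_k .$$

Take geometric means over $k$ and use $\sum_kM_k=2$ and $\sum_kE_k\le g$. The result is $g^2\le Tw(2/d)^2g/d$. ∎

**Theorem 4.4.** *There is an absolute constant $C$ with the following property. For every dominant $A$, every Bernstein function $f$ and all $i\ne j$,*

$$|[f(A)]_{ij}|\le\frac C{d(i,j)}\,f\!\left(\frac w{d(i,j)^2}\right),\qquad w=\max_{a\ne b}|A_{ab}| . \tag{4.3}$$

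*Proof.* Put $d=d(i,j)$ and $z=w/d^2$. By Lemmas 2.1 and 4.3, Theorem 4.2 applies with $(\beta,K)=(1,1)$ and with $(\beta,K)=(3,4wt)$. Together with (2.3), this gives

$$|[e^{-tA}]_{ij}|\le\frac {C'}d\min\{1,tz\}\le\frac{2C'}d\,(1-e^{-tz})$$

with an absolute constant $C'$. We also have $|A_{ij}|\le z/d$, since this entry vanishes unless $d=1$. Insert both bounds into (2.1). ∎

For fractional powers, the bound in [17] has the form $C_\alpha f(\rho(A)/d^2)$. On dominant matrices, (4.3) gains a factor $1/d$ over this form. It also replaces $\rho(A)$ by $w$, which equals $1$ for every unweighted graph Laplacian. When $f$ is a mixture of the functions $z/(z+\lambda)$, the two resolvent lemmas already suffice. Theorem 4.2 is what allows an arbitrary Lévy measure.

**Example 4.5.** We show that for $f(z)=1-e^{-tz}$, the bound (4.3) is attained up to an absolute constant by an unweighted graph, for every $t>0$ and every distance $d\ge1$.

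The Laplacian of the path with nodes $0,\dots,d$ has the eigenvalues $4\sin^2\frac{\pi k}{2(d+1)}\ge k^2/d^2$. The entries of its normalized eigenvectors have modulus at most $\sqrt{2/(d+1)}$. For $s\ge2d^2$, it follows that

$$p_s(0,d)\ge\frac1{d+1}\Big(1-2\sum_{k\ge1}e^{-2k^2}\Big)\ge\frac1{4d}.$$

Now replace each node by $N=\lceil2d^2/t\rceil$ copies and each edge by a complete bipartite graph. Let $x$ and $y$ be copies of the two endpoints. The Laplacian $L$ of the new graph satisfies

$$[e^{-tL}]_{xy}=\frac{p_{Nt}(0,d)}N\ge\frac1{12d}\min\Big\{1,\frac t{d^2}\Big\}\ge\frac{f(d^{-2})}{12d}.\qquad\diamond$$

## 5. Conclusions

For dominant matrices, decay in $f(A)$ does not require a bound on the spectrum. For a nonconstant regular function, the supremum of the orders of universal decay is $\sin\theta(f)$. The extreme order $1$ characterizes the functions of Laplace transform type. In both results, tridiagonal matrices are already the worst case. For Bernstein functions, the largest off-diagonal entry is the only scale that is needed.

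Three questions remain open. We do not know whether regularity can be dropped from Theorem 3.1(i). We have not characterized the functions that attain the order $\sin\theta(f)$ when $\theta(f)<\pi/2$. Finally, our constants are far too large for numerical use, and we do not know whether the bound $1/(d(i,j)+1)$ of Lemma 2.1 holds for the exponential itself.
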